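# Quantum subcube query complexity: near-optimal uniformity and equivalence testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum conditional oracle of Sardharwalla, Strelchuk and Jozsa for distributions on $\{0,1\}^n$, with conditioning restricted to subcubes. For large $n$ and small distance parameter $\epsilon$ we show that (a) uniformity testing has query complexity $\tilde\Theta(\min\{n^{1/3}/\epsilon^{4/3},\sqrt n/\epsilon\})$, and the upper bound extends to testing identity to any known product distribution; and (b) testing equivalence of two unknown distributions has query complexity $\tilde\Theta(\sqrt n/\epsilon)$. The algorithms assume nothing about the unknown distributions, and are polynomially faster than any classical algorithm for the same tests. The lower bounds lose no logarithmic factors and hold even for product distributions. They are proved by a new method, which transports the hidden parameters of the input along a flow that depends on the samples held by the algorithm.

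## 1 Introduction

A distribution on $n$-bit strings has $N=2^n$ unknown weights. Even deciding whether it is uniform takes exponentially many samples, and a quantum sampling oracle still needs $\Omega(N^{1/3})$ queries [9]. Conditional sampling [13, 14] avoids this cost by letting the tester sample from chosen subsets of the domain.

Sardharwalla, Strelchuk and Jozsa [20] introduced the quantum conditional oracle $\mathsf{QCOND}$, and used its pairwise restriction to speed up several classical testers. They proved no quantum lower bounds, which leaves open how large the quantum advantage really is. They also drew attention to the classical gap between testing against a known and against an unknown distribution [1].

We address both matters for the natural form of conditioning on strings, in which a query fixes some bits and samples the others. This is the *subcube* model [7]. Classically, uniformity testing in it takes $\tilde\Theta(\sqrt n/\epsilon^2)$ queries [10]. Equivalence testing can be done with $\tilde O(n/\epsilon^2)$ queries [2] and needs $\Omega(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ [11]. We know of no earlier work on the quantum version, which we call $\mathsf{SQCOND}$ (Definition 2.1).

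### 1.1 Results

**Query complexity of distribution testing.** Write $|\cdot|$ for the $L_1$-norm, and let $0<\epsilon\le1$. Each of the following promise problems is to be solved with probability at least $2/3$.

1. *Uniformity Test:* decide whether $D$ equals the uniform distribution $\mathcal A$ or $|D-\mathcal A|\ge\epsilon$.
2. *Known-distribution Test:* given a description of $D^*$, decide whether $D=D^*$ or $|D-D^*|\ge\epsilon$.
3. *Unknown-distribution Test:* given two oracles, decide whether $D_1=D_2$ or $|D_1-D_2|\ge\epsilon$.

Put
$$B(n,\epsilon)=\min\Big\{\frac{n^{1/3}}{\epsilon^{4/3}},\ \frac{\sqrt n}{\epsilon}\Big\}.$$
Below, $n_0$ and $\epsilon_0>0$ are absolute constants.

**Theorem 1.1.** *For every product distribution $D^*$ and arbitrary $D$, the Known-distribution Test can be solved with $\tilde O(B(n,\epsilon))$ $\mathsf{SQCOND}$ queries. For $n\ge n_0$ and $\epsilon\le\epsilon_0$, the Uniformity Test needs $\Omega(B(n,\epsilon))$ queries, even if $D$ is promised to be a product distribution.*

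**Theorem 1.2.** *For arbitrary $D_1,D_2$, the Unknown-distribution Test can be solved with $\tilde O(\sqrt n/\epsilon)$ $\mathsf{SQCOND}$ queries. For $n\ge n_0$ and $\epsilon\le\epsilon_0$ it needs $\Omega(\sqrt n/\epsilon)$ queries, even if both are promised to be product distributions.*

| Task | Classical lower bound [10, 11] | $\mathsf{SQCOND}$ *[this work]* |
|---|---|---|
| Uniformity Test | $\Omega(\sqrt n/\epsilon^2)$ | $\tilde\Theta(B(n,\epsilon))$ |
| Known-distribution Test, worst product $D^*$ | $\Omega(\sqrt n/\epsilon^2)$ | $\tilde\Theta(B(n,\epsilon))$ |
| Unknown-distribution Test | $\Omega(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ | $\tilde\Theta(\sqrt n/\epsilon)$ |

*Table 1: Query complexity with subcube conditioning, for $n\ge n_0$ and $\epsilon\le\epsilon_0$.*

In particular, at fixed small $\epsilon$, knowing one of two product distributions lowers the cost of comparing them from about $n^{1/2}$ to about $n^{1/3}$.

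**Quantum mean testing.** We test whether a random vector in the unit ball has mean of norm at least $\eta$, using $\tilde O(\eta^{-2/3})$ queries in any dimension (Theorem 3.2). A second-moment bound is required only in the case of small mean.

**A lower-bound method.** Sample-to-query lifting [15, 21] gives, for state-preparation oracles, the square root of a classical sample bound. Here that would yield the exponents $1/4$ and $3/8$, rather than $1/3$ and $1/2$. We instead rewrite a $Q$-query algorithm as a walk on $Q$ stored samples. Its state then has total squared gradient $O(Q^2)$ in the hidden parameters, in a suitable metric, however many parameters there are. This lets us conceal the difference between two inputs in small movements of those parameters.

### 1.2 Motivation

A general $\mathsf{QCOND}$ query on this domain needs $2^n$ qubits to name its set. A subcube needs only $2n$, and such queries arise naturally.

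**Comparing generative models.** A model that completes a given prefix implements subcube queries on prefixes. Our Unknown-distribution Test uses only these, so it applies to any two such models that can be run coherently. Theorem 1.2 shows that allowing all subcubes saves at most logarithmic factors in the worst case.

**Balanced functions.** A function with $n$ output bits is balanced when its output on a random input is uniform [20]. Theorem 1.1 gives the cost of checking this when chosen output bits can be conditioned on.

### 1.3 Outline

Section 2 defines the oracle. Section 3 presents the mean test, which Section 4 uses in proving the upper bounds. Section 5 proves the lower bounds, and Section 6 lists open questions. The appendices contain the proofs of three tools.

## 2 Preliminaries and Notation

A *restriction* $\rho\in\{0,1,*\}^n$ is identified with the subcube of strings that agree with it outside its stars. If $D(\rho)>0$, then $D_\rho$ is the conditional distribution on that subcube. We write $a\lesssim b$ for $a=O(b)$ with an absolute constant. The notation $\tilde O$ hides polylogarithmic factors in its argument and, for subroutines with failure probability $\delta$, in $1/\delta$.

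**Definition 2.1 (Quantum Subcube Conditional Oracle).** Let $O_D:\{0,1,*\}^n\times[T]\to\{0,1\}^n$ be a map such that, whenever $D(\rho)>0$, the string $O_D(\rho,t)$ has law $D_\rho$ for uniform $t\in[T]$. A query to $\mathsf{SQCOND}_D$ applies
$$|\rho\rangle|t\rangle|x\rangle\mapsto|\rho\rangle|t\rangle|x\oplus O_D(\rho,t)\rangle .$$

This is Definition 2.4 of [20] restricted to subcubes, with bitwise addition in the output register. Answers are arbitrary when $D(\rho)=0$. A tester is told $T$. It must succeed for every valid $O_D$, with a query bound independent of $T$.

**Fact 2.2 (Amplitude estimation [8], with median amplification).** *Let $\|\Pi\phi\|^2=p=\sin^2\theta$ for a state $\phi$, a known projector $\Pi$ and $\theta\in[0,\pi/2]$. With $O(\log(1/\delta))$ copies of $\phi$ and $O(M\log(1/\delta))$ controlled reflections about $\phi$, one can estimate $\theta$ to within $1/M$ with probability $1-\delta$. This estimates $p$ to within $2\sqrt p/M+1/M^2$.*

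Suppose that a procedure raises a flag with probability either at most $\alpha/4$ or at least $\alpha/2$. By Fact 2.2, $\tilde O(\alpha^{-1/2})$ coherent runs of it and its inverse decide which. We call this a *gap test at level $\alpha$*.

## 3 Efficient testing of mean vectors

In this section $X,Y$ are independent outputs of the oracle on one fixed restriction.

### 3.1 Estimating averages over pairs

**Lemma 3.1.** *Let $h$ be a known symmetric real function, let $\gamma>0$, and let $k\ge2$ be an integer. There is a procedure $\mathrm{PairEst}(h,\gamma,k)$ that makes $\tilde O(k)$ queries and has the following guarantee. If*
$$|\mathbb E h(X,Y)|\le\gamma\sqrt k,\qquad \zeta_1:=\mathbb E_X(\mathbb E_Yh)^2\le\gamma^2k^2,\qquad \zeta_2:=\mathbb Eh^2\le\gamma^2k^3,$$
*then it estimates $\mathbb Eh$ to within $\gamma$ with probability $1-\delta$.*

The proof is in Appendix A.1.### 3.2 The QMeanTest algorithm

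Let $\xi$ be a known vector-valued function with $\|\xi\|\le1$. Set $\mu=\mathbb E\xi(X)$, $\Sigma=\mathbb E\,\xi(X)\xi(X)^{\mathsf T}$ and $K(x,y)=\langle\xi(x),\xi(y)\rangle$. Then $\mathbb EK=\|\mu\|^2$ and $\mathbb EK^2=\|\Sigma\|_F^2$.

As in the classical mean test of [10], a large second moment is itself grounds for rejection. We detect it through the tails of $K$.

> **Algorithm 1: $\mathrm{QMeanTest}(\xi,\eta)$**
>
> 1. Set $J=\lceil\log_2(2/\eta)\rceil$ and $k=\lceil64J\eta^{-2/3}\rceil$.
> 2. Set $h_0=K$ and $\gamma_0=\eta^2$. For $1\le j\le J$, set $h_j=\mathbf 1[|K|>2^{-j}]$ and $\gamma_j=4^{j+1}\eta^2$.
> 3. For each $j$ and each $\gamma\in\{\gamma_j,2\gamma_j,4\gamma_j,\dots\}$ with $\gamma\le1$, run $\mathrm{PairEst}(h_j,\gamma/4,k)$.
> 4. Return Far if some estimate exceeds its $\gamma/2$. Otherwise return Equal.

**Theorem 3.2.** *For $0<\eta\le1$, QMeanTest makes $\tilde O(\eta^{-2/3})$ queries, and with probability $1-\delta$:*

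1. *it returns Equal if $\|\mu\|\le\eta/2$ and $\|\Sigma\|_F\le\eta$;*
2. *it returns Far if $\|\mu\|\ge\eta$, whatever $\Sigma$ is.*

The proof is in Appendix A.2.

## 4 Property testing of probability distributions

### 4.1 A known product distribution

Let $D^*$ be a product distribution with means $p_i$. Put $\xi_i(x)=(x_i-p_i)/\sqrt{p_i(1-p_i)}$, and $\xi_i=0$ if $p_i\in\{0,1\}$. The nonzero $\xi_i$ are orthonormal under $D^*$. Write $\xi_S=(\xi_i)_{i\in S}$ and $H_n=\sum_{m\le n}1/m$.

Draw a *random restriction* as follows. Choose $m\in\{1,\dots,n\}$ with probability $1/(mH_n)$, a uniform set $S$ of size $m$, and $x\sim D$. Let $\rho$ have stars on $S$ and agree with $x$ elsewhere. This takes one query.

**Lemma 4.1.** *For every subset $\mathcal T$ of the support of $D^*$,*
$$|D-D^*|\le2D(\mathcal T^c)+H_n\,\mathbb E_\rho Y_\rho,\qquad Y_\rho:=\big\|\mathbb E_{D_\rho}[\mathbf 1_{\mathcal T}\,\xi_S]\big\|.$$

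*Proof.* Let $g=\operatorname{sign}(D-D^*)$, so that $|D-D^*|=\mathbb E_D[g-\mathbb E_{D^*}g]$. Put $\hat g_\rho=\mathbb E_{D^*_\rho}[g\,\xi_S]$. Bessel's inequality gives $\|\hat g_\rho\|\le1$.

Fix $x\in\mathcal T$ and reveal its bits in a uniformly random order. Revealing $x_i$ at the restriction $\rho$ changes $\mathbb E_{D^*_\rho}g$ by $\xi_i(x)\hat g_\rho(i)$. When $m$ bits remain hidden, they form a uniform $m$-set $S$, and $i$ is uniform in $S$. Summing the changes gives
$$g(x)-\mathbb E_{D^*}g=\sum_{m=1}^n\frac1m\,\mathbb E_{|S|=m}\langle\xi_S(x),\hat g_\rho\rangle .$$
Multiply by $D(x)$ and sum over $\mathcal T$. The right side becomes $H_n\mathbb E_\rho\langle\mathbb E_{D_\rho}[\mathbf 1_{\mathcal T}\xi_S],\hat g_\rho\rangle\le H_n\mathbb E_\rho Y_\rho$. Strings outside $\mathcal T$ contribute at most $2D(\mathcal T^c)$ to $\mathbb E_D[g-\mathbb E_{D^*}g]$. ∎

*Remark:* For uniform $D^*$, inequalities of this kind are due to [10, 16]. The truncation to $\mathcal T$ lets us handle arbitrarily small $p_i$.

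> **Algorithm 2: $\mathrm{KnownProductTest}(D^*,\epsilon)$**
>
> 1. Set $a=c_0\epsilon/\log_2^2(2n/\epsilon)$ for a small constant $c_0$, and $\mathcal T=\{x:D^*(x)>0,\ \|\xi(x)\|^2\le n/a^2\}$.
> 2. Draw $\lceil40/\epsilon\rceil$ samples. Return Far if one lies outside $\mathcal T$.
> 3. For each $j\ge0$ with $\eta_j:=2^{j+3}a^2/\sqrt n\le1$, run a gap test at level $2^{-j}$ on the following procedure. Draw a random restriction $\rho$, run $\mathrm{QMeanTest}(a\mathbf 1_{\mathcal T}\xi_S/\sqrt n,\ \eta_j)$ on it with $\delta=2^{-j}/16$, and flag if the answer is Far.
> 4. Return Far if some gap test reports the larger probability. Otherwise return Equal.

**Theorem 4.2.** *For product $D^*$, Algorithm 2 solves the Known-distribution Test with $\tilde O(n^{1/3}/\epsilon^{4/3})$ queries.*

*Proof.* Let $J$ be the last index in Step 3, and put $\lambda_j=2^{j+3}a$. The vector passed to QMeanTest has norm at most $1$. Its mean has norm $aY_\rho/\sqrt n$, and $\eta_j=a\lambda_j/\sqrt n$. We amplify the gap tests so that all are correct with probability $0.99$.

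*Suppose $D=D^*$.* Markov's inequality gives $D(\mathcal T^c)\le a^2$, so Step 2 errs with probability at most $41c_0^2$. For every $\rho$ we have $\Sigma\preceq(a^2/n)I$, whence $\|\Sigma\|_F\le a^2/\sqrt n\le\eta_j$. Since $\xi_S$ has mean zero, Bessel's inequality gives $Y_\rho^2\le D_\rho(\mathcal T^c)$. Hence $\mathbb EY_\rho^2\le a^2$ and $\mathbb P[Y_\rho>\lambda_j/2]\le2^{-j}/16$. By Theorem 3.2, procedure $j$ flags with probability at most $2^{-j}/8$.

*Suppose $|D-D^*|\ge\epsilon$.* If $D(\mathcal T^c)\ge\epsilon/8$, then Step 2 returns Far with probability at least $1-e^{-5}$. Otherwise Lemma 4.1 gives $\mathbb EY_\rho\ge3\epsilon/(4H_n)$. As $Y_\rho\le\sqrt n/a<\lambda_{J+1}$, we have
$$Y_\rho\le\lambda_0+\sum_{j=0}^J\lambda_j\mathbf 1[Y_\rho\ge\lambda_j].$$
If $\mathbb P[Y_\rho\ge\lambda_j]<2^{-j}$ for all $j$, then $\mathbb EY_\rho\le8a(J+2)$. This is less than $3\epsilon/(4H_n)$ for small enough $c_0$, because $J\lesssim\log(2n/\epsilon)+\log(1/c_0)$. So for some $j$ we have $\mathbb P[Y_\rho\ge\lambda_j]\ge2^{-j}$, and that procedure flags with probability at least $\frac{15}{16}2^{-j}$.

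Gap test $j$ costs $\tilde O(2^{j/2}\eta_j^{-2/3})=\tilde O(n^{1/3}/a^{4/3})$ queries, and there are logarithmically many of them. ∎

### 4.2 Two unknown distributions

We quantise the classical strategy of comparing one bit after a random prefix [2, 7]. Let $\sin^2\theta_b(x,i)$, with $\theta_b\in[0,\pi/2]$, be the probability that bit $i$ equals $1$ when oracle $b\in\{1,2\}$ is queried on the prefix $x_{<i}$. Put $d(x,i)=|\theta_1-\theta_2|$. The next lemma is a form of the Hellinger chain rule (cf. [17]).

**Lemma 4.3.** *If $Z=\mathbb E_{x\sim D_1}\sum_id(x,i)^2$, then $|D_1-D_2|\le4\sqrt Z+18Z$.*

*Proof.* Draw $x\sim D_1$. Let $(1+e_i)^2$, with $e_i\ge-1$, be the probability of the bit $x_i$ after $x_{<i}$ under oracle $2$, divided by that under oracle $1$. Then $\prod_i(1+e_i)^2=D_2(x)/D_1(x)$. This remains true if a prefix has $D_2$-weight zero, since one factor then vanishes.

Given $x_{<i}$, we have $\mathbb Ee_i=\cos d-1\in[-d^2/2,0]$ and $\mathbb Ee_i^2\le2-2\cos d\le d^2$. By orthogonality of martingale differences, $\mathbb E|\sum_ie_i|\le\sqrt Z+Z/2$. Next,
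$$\Big(1-\prod_i(1+e_i)\Big)_+\le\Big|\sum_ie_i\Big|+4\sum_ie_i^2 .$$
This is trivial if some $e_i<-1/2$, and otherwise it follows from $\ln(1+e)\ge e-e^2$. Finally, $|D_1-D_2|=2\mathbb E(1-D_2/D_1)_+$ is at most four times the expectation of the left side. ∎

**Theorem 4.4.** *The Unknown-distribution Test, and the Known-distribution Test for arbitrary $D^*$, can be solved with $\tilde O(\sqrt n/\epsilon)$ queries, all on prefixes.*

*Proof.* Put $d_j=2^j\epsilon/(10\sqrt n)$, and let $J$ be least with $d_J\ge\pi/2$. For $0\le j<J$ set $\alpha_j=1/(4^{j+1}J)$.

Procedure $j$ draws $x\sim D_1$ and a uniform index $i$. It estimates both angles to within $d_j/4$, with total failure probability at most $\alpha_j/8$. It flags if the estimates differ by more than $d_j/2$. We run a gap test at level $\alpha_j$ for each $j$, and return Far if any reports the larger probability.

If $D_1=D_2$, then procedure $j$ flags with probability at most $\alpha_j/8$.

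If $|D_1-D_2|\ge\epsilon$, then Lemma 4.3 gives $Z\ge\epsilon^2/49$, so $\mathbb E_{x,i}d^2\ge2d_0^2$. Since $d^2\le d_0^2+\sum_{j<J}4d_j^2\mathbf 1[d>d_j]$, some $j$ has $\mathbb P[d>d_j]\ge\alpha_j$. That procedure flags with probability at least $7\alpha_j/8$.

Each gap test costs $\tilde O(1/(d_j\sqrt{\alpha_j}))=\tilde O(\sqrt n/\epsilon)$ queries. If $D_2$ is known, we compute $\theta_2$ instead of estimating it. ∎

Theorems 4.2 and 4.4 give the upper bounds of Theorems 1.1 and 1.2.

*Remark:* Taking $D_2$ to be the product of the marginals of $D_1$ gives an $\tilde O(\sqrt n/\epsilon)$-query test of whether the $n$ bits are independent or $\epsilon$-far from independent. In that case $\theta_2$ is estimated from unconditioned queries to $D_1$.

## 5 Lower bounds

For a product distribution $\nu$ on $\{-1,0,1\}^n$, let $\nu^+$ and $\nu^-$ be the laws of $(\mathbf 1[x_i=1])_i$ and $(\mathbf 1[x_i=-1])_i$. These are product distributions on $\{0,1\}^n$, and they will be our hard inputs.

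### 5.1 Resampling algorithms

A *resampling algorithm* holds $Q$ samples $z=(z_1,\dots,z_Q)$, called *cells*, which have a permutation-invariant law $P$. Its state is a function $g$ from the support of $P$ to a finite-dimensional workspace, with $\|g\|^2=\mathbb E_P|g(z)|^2$. Let $E$ be conditional expectation given $z_{<Q}=(z_1,\dots,z_{Q-1})$, and let $E^\perp=I-E$.

The algorithm starts from a constant unit vector and applies a fixed sequence of operations of three types:

- **(a)** $g(z)\mapsto U(z)g(z)$, where each $U(z)$ is a unitary on the workspace;
- **(b)** a permutation of the cells, controlled on the workspace;
- **(c)** a reflection $R=I-2\Pi_0E^\perp$, where $\Pi_0$ is a projector on the workspace.

All three are unitary, and only type (c) depends on $P$. We allow $2Q$ reflections. The acceptance probability is $\operatorname{acc}(P)=\|\Pi g\|^2$, for the final state $g$ and a fixed workspace projector $\Pi$.

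**Lemma 5.1.** *Suppose that $Q$ queries solve the Unknown-distribution Test for product distributions. Then there is a resampling algorithm with $Q$ cells such that, for every product $\nu$,*
$$\operatorname{acc}(\nu^{\otimes Q})\ge0.6\ \text{ if }\nu^+=\nu^-,\qquad \operatorname{acc}(\nu^{\otimes Q})\le0.4\ \text{ if }|\nu^+-\nu^-|\ge2\epsilon .$$
*The same holds for the Uniformity Test, with $\mathcal A$ in place of $\nu^-$.*

The proof is in Appendix B.

### 5.2 Averaging over hidden signs

In both hard instances, coordinate $i$ has a hidden uniform sign $\sigma_i$ and parameters $0<r_i\le1/2$ and $0\le\beta_i\le1/20$. Under $\nu_\sigma$ it equals $\pm1$ with probability $r_i(1\pm\beta_i\sigma_i)$, and $0$ otherwise. Put $\bar P=\mathbb E_\sigma\nu_\sigma^{\otimes Q}$.

**Lemma 5.2.** *If $\kappa^2=\max_i3r_i\beta_i^2$, then $|\mathbb E_\sigma\operatorname{acc}(\nu_\sigma^{\otimes Q})-\operatorname{acc}(\bar P)|\le8Q\kappa$.*

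*Proof.* Work in $L^2$ of the joint law of $(\sigma,z)$. The run with random $\sigma$ uses $E'=\mathbb E[\,\cdot\mid\sigma,z_{<Q}]$. The run on $\bar P$ uses $E$, and its states do not depend on $\sigma$. We claim that $\|(E'-E)g\|\le\kappa\|g\|$ for such states.

We use the tensorisation of maximal correlation [23]. Given $z_{<Q}$, the pairs $(\sigma_i,z_{Q,i})$ are independent. So $E'$, acting on functions of $z_Q$, is a tensor product of $n$ maps. Each map fixes constants and preserves mean zero.

The image of a mean-zero function $f$ under one map takes two values, which differ by $2r_i\beta_i(f(1)-f(-1))$. Its variance is therefore at most $r_i^2\beta_i^2|f(1)-f(-1)|^2$. This is at most $\kappa^2\|f\|^2$, because each of $\pm1$ has conditional probability at least $r_i(1-\beta_i)$. As $\kappa\le1$, the tensor product has norm at most $\kappa$ on the complement of the constants. This proves the claim.

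Each reflection now adds at most $2\kappa$ to the distance between the runs. The final states are within $4Q\kappa$, and the lemma follows. ∎

View $z$ as a $Q\times n$ array. Its columns are independent under $\bar P$. Dropping the index $i$, a column segment with $k$ entries, $c$ nonzero entries and sum $\Delta$ has probability
$$(1-2r)^{k-c}r^cL,\qquad L=(1-\beta^2)^{c/2}\cosh(\Delta\operatorname{artanh}\beta). \tag{1}$$
Its next entry is $\pm1$ with probability $r(1\pm m)$, where $m=\beta\tanh(\Delta\operatorname{artanh}\beta)$. Appending $\pm1$ multiplies $L$ by $1\pm m$, and appending $0$ leaves $L$ unchanged.

Differentiate, using $\beta\le1/20$, $|\tanh t|\le\min\{1,|t|\}$ and $|t|\operatorname{sech}^2t\le1/2$. This gives
$$|\partial_\beta\log L|\le\min\{2\beta(c+\Delta^2),\ 20c/19\},\qquad |\partial_\beta\log(1\pm m)|\le\min\{2,\ 3\beta|\Delta|\}. \tag{2}$$

### 5.3 Transporting the hidden parameters

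Let $P_{y,r}$ be permutation-invariant laws with a common support, depending smoothly on $y\in[0,y_0]$ and on $r$ in a closed box in $\mathbb R^n$. Let $\pi$ be a smooth probability density on the box. Put
$$w(y,r,z)=\pi(r)P_{y,r}(z),\qquad F(y)=\int\operatorname{acc}(P_{y,r})\,\pi(r)\,dr .$$
We also allow $r$ to be absent. Write $\partial_i=\partial/\partial r_i$. The norm $\|\cdot\|$ now uses the weight $w$ at fixed $y$, while $\|\cdot\|_{y,r}$ uses $P_{y,r}$.

Call $g(y,r,z)$ *reachable* if it is obtained from a constant unit vector by a fixed sequence of operations (a)–(c) and workspace projectors, with at most $4Q$ reflections. Such a $g$ is smooth, and $\|g\|_{y,r}\le1$ for all $y$ and $r$.

The next lemma is a continuous relative of the adversary method [3]. Its strength is that the vector field $v$ may be chosen freely for each $z$.

**Lemma 5.3.** *Let $v_1,\dots,v_n$ be smooth real functions of $(y,r,z)$, invariant under permuting the cells. Suppose that $v_iw$ vanishes on both faces of the box normal to $r_i$. Define $\ell$ by*
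$$\partial_yw+\sum_i\partial_i(v_iw)=\ell w, \tag{3}$$
*and assume $\|\ell\|<\infty$. Then $|F'(y)|\le\|\ell\|+16Q\Lambda$, where*
$$\Lambda=\sup\Big\{\Big\|\sum_i(E^\perp v_i)\,\partial_iu+\tfrac12(E^\perp\ell)\,u\Big\|\ :\ u=Eg,\ g\text{ reachable}\Big\}.$$

*Proof.* Put $\mathcal D=\partial_y+\sum_iv_i\partial_i+\ell/2$. By (3) and integration by parts,
$$\tfrac d{dy}\langle f,g\rangle=\langle\mathcal Df,g\rangle+\langle f,\mathcal Dg\rangle . \tag{4}$$
The operator $\mathcal D$ commutes with operations (a) and (b) and with workspace projectors.

For type (c) we have $[\mathcal D,R]=2\Pi_0[\mathcal D,E]$ and $[\mathcal D,E]=E^\perp\mathcal DE-E\mathcal DE^\perp$. Applying (4) to the identity $\langle Ef,E^\perp g\rangle=0$ gives
$$\langle f,[\mathcal D,E]g\rangle=\langle f,E^\perp\mathcal DEg\rangle+\langle E^\perp\mathcal DEf,g\rangle .$$
If $u=Eg$, then $u$ and its derivatives do not depend on $z_Q$. So $E^\perp\mathcal Du$ is exactly the vector in the definition of $\Lambda$. Hence $|\langle f,[\mathcal D,R]g\rangle|\le4\Lambda$ for reachable $f$ and $g$.

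Let $g_0$ and $g_{\rm fin}$ be the initial and final states, and let $g_j$ be the state just before reflection $j$. Let $f_j$ be the result of running the algorithm backwards from $\Pi g_{\rm fin}$ to just after reflection $j$, and let $f_0$ be the result of running it back to the start. All of these are reachable. Use (4) and commute $\mathcal D$ through the algorithm:
$$F'=2\operatorname{Re}\langle\Pi g_{\rm fin},\mathcal Dg_{\rm fin}\rangle=2\operatorname{Re}\langle f_0,\mathcal Dg_0\rangle+2\operatorname{Re}\sum_{j=1}^{2Q}\langle f_j,[\mathcal D,R_j]g_j\rangle .$$
Since $\mathcal Dg_0=\ell g_0/2$, the lemma follows. ∎

### 5.4 Uniformity

*Proof of the lower bound in Theorem 1.1.* Take $r_i=1/2$ and $\beta_i=y$, with $y_0=16\epsilon/\sqrt n$. At $y=0$ we have $\nu_\sigma^+=\mathcal A$.

At $y=y_0$, put $\theta=1/\sqrt n$ and consider $\sin(\theta\sum_i\sigma_ix_i)$. Its mean is $0$ under uniform signs $x$, and is $\operatorname{Im}(\cos\theta+\mathrm iy_0\sin\theta)^n$ under $\nu_\sigma$. This complex number has modulus at least $1/2$ and argument in $[8\epsilon,32\epsilon]$. So $|\nu_\sigma^+-\mathcal A|\ge2\epsilon$ for small $\epsilon$.

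We may assume $Qy_0\le1$, since otherwise the bound holds already. Apply Lemma 5.3 to $\bar P$, with $r$ absent. Then $\ell=\sum_i\ell_i$, where $\ell_i=\partial_y\log L_i$ depends on column $i$.

Let $\Delta\in\mathbb Z^n$ be the vector of column sums, and let $\Delta'$ be the same vector for $z_{<Q}$. The $\ell_i$ are independent with mean zero, and $\mathbb E\Delta_i^4\lesssim Q^2$ because $Qy\le1$. So (2) gives $\|\ell\|\lesssim yQ\sqrt n$. The $\ell_i$ are also independent given $z_{<Q}$, with conditional variances at most $9y^2\Delta_i'^2$. With $W=\|\Delta\|_2$ and $\|\Delta'\|_2\le W+\sqrt n$, this yields
$$\Lambda\lesssim y\,\sup_u\big(\|Wu\|+\sqrt n\big).$$

It remains to show that the algorithm cannot make $W$ much larger than honest sampling would. Changing $z_{Q,i}$ lowers $W$ by at most $2|\Delta_i|/W$, by convexity of the norm. The one-sided Efron–Stein inequality therefore gives $\operatorname{Var}(W\mid z_{<Q})\le4$. Equivalently, multiplication by $W$ satisfies $\|[E,W]\|\le2$.

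Multiplication by $W$ commutes with operations (a) and (b) and with workspace projectors. Initially $\|Wg_0\|^2\le n(Q+1)$. Hence $\|Wu\|\lesssim\sqrt{nQ}+Q$.

Integrating over $y$ and applying Lemmas 5.1 and 5.2, we obtain
$$0.2\lesssim Qy_0+y_0^2\big(Q^{3/2}\sqrt n+Q^2\big).$$
Thus $Q=\Omega(B(n,\epsilon))$. ∎

### 5.5 Two unknown distributions

The classical hard instances hide differences between light coordinates behind one layer of equal heavy coordinates [5, 11]. A quantum algorithm can filter out such a layer by amplitude estimation. We therefore use a power law, which places masking coordinates at every scale.

*Proof of the lower bound in Theorem 1.2.* Let $\tau=1/(16n)$. Draw $r_1,\dots,r_n$ independently, with density proportional to
$$r^{-3/2}(1-4r)^2\qquad(\tau\le r\le1/4).$$
Set $\beta_i=y/r_i$ and $y_0=400\epsilon\tau$, and assume $\epsilon\le1/8000$ so that $\beta_i\le1/20$. The distributions $\nu_\sigma^\pm$ have means $r_i\pm y\sigma_i$, and they coincide at $y=0$.

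The normalising integral lies between $0.14\tau^{-1/2}$ and $2\tau^{-1/2}$, and $\mathbb P[r_i\le2\tau]\ge0.07$. Putting $b(r)=4Q+8/(1-4r)$, we also have
$$\mathbb E\,b(r_i)^2\lesssim Q^2 . \tag{5}$$

**Step 1: the inputs are far apart at $y_0$.** For large $n$, with probability at least $0.99$, at least $n/20$ coordinates have $r_i\le2\tau$. At least $n/40$ of these share a sign $\sigma_i$. The probabilities under $\nu_\sigma^+$ and $\nu_\sigma^-$ that all of these bits vanish differ by at least
$$2y_0\cdot\frac n{40}\,(1-3\tau n)\ge\epsilon .$$
So $|\nu_\sigma^+-\nu_\sigma^-|\ge2\epsilon$.

Let $P_{y,r}=\bar P$. Lemma 5.1, and Lemma 5.2 with $\kappa^2\le3y_0^2/\tau$, give
$$0.19\le|F(y_0)-F(0)|+O(Qy_0/\sqrt\tau). \tag{6}$$

**Step 2: reachable states have small gradient.** Let $s_i$ be the derivative in $r_i$ of the log-probability of $z_{Q,i}$ given $z_{<Q}$. By (2), $|s_i|\le2/r_i$ when $z_{Q,i}=\pm1$, and $|s_i|\le4$ otherwise. Hence $E(s_i^2)\le12/r_i$.

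Given $z_{<Q}$, the $s_i$ are independent with mean zero. We have $\partial_i(Eg)=E\partial_ig+E(s_ig)$, and Bessel's inequality gives
$$\sum_ir_i\|E(s_ig)\|_{y,r}^2\le12\|g\|^2_{y,r}.$$
So each reflection increases $(\sum_ir_i\|\partial_ig\|_{y,r}^2)^{1/2}$ by at most $2\sqrt{12}$. The other operations do not increase it. Since $r_i\ge\tau$, every $u$ in the definition of $\Lambda$ satisfies
$$\sum_i\|\partial_iu\|^2\lesssim Q^2/\tau . \tag{7}$$

**Step 3: the flow.** The weight $w$ is a product over columns. By (1), a column with $c$ nonzero entries contributes a constant times $AG$, where
$$A=r^{c-3/2}L,\qquad G=(1-2r)^{Q-c}(1-4r)^2,\qquad|\partial_r\log G|\le b(r).$$
Define $v_i$ and $\ell_i$ from column $i$ and $r=r_i$ by
$$v_i=-\frac1{A(r)}\int_\tau^r\partial_yA(r')\,dr',\qquad \ell_i=v_i\,\partial_r\log G\qquad\text{if }c\le3,$$
$$v_i=0,\qquad \ell_i=\partial_y\log L\qquad\text{if }c\ge4 .$$
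In both cases $\partial_y(AG)+\partial_r(v_iAG)=\ell_iAG$. Also $v_iAG$ vanishes at $r=\tau$ and at $r=1/4$. Thus (3) holds with $\ell=\sum_i\ell_i$.

For $c\le3$ we have $L=1+\chi y^2/r^2$, where $\chi=(\Delta^2-c)/2$. This coefficient is zero for $c\le1$, and $|\chi|\le3$. As $\partial_yA=2\chi y\,r^{c-7/2}$, integration gives $|v_i|\lesssim y/\sqrt{\tau r}$ for $c=2$, and $|v_i|\lesssim y/r$ for $c=3$. Together with (2), this shows that
$$|v_i|\lesssim\frac y{\sqrt{\tau r}},\qquad |\ell_i|\lesssim\begin{cases}y\,b(r)/\sqrt{\tau r}&c\le3,\\ c^2y/r^2&c\ge4.\end{cases} \tag{8}$$

Under $w$ the $\ell_i$ are independent. Each has mean zero, as one sees by integrating its defining equation. Given $r_i$, the count $c$ is binomial with parameters $Q$ and $2r_i$. So $\mathbb P[c\ge1]\le2Qr_i$ and $\mathbb E[c^4\mathbf 1_{c\ge4}]\lesssim(Qr_i)^4$. As $\ell_i=0$ when $c=0$, (5) and (8) give
$$\|\ell\|^2\lesssim n\big(y^2Q^3/\tau+y^2Q^4\big)\lesssim y^2Q^4/\tau^2 . \tag{9}$$

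**Step 4: conditional variances.** Condition on $r$ and $z_{<Q}$, and let $c_i'$ be the number of nonzero entries of column $i$ in $z_{<Q}$. The terms belonging to different $i$ in the definition of $\Lambda$ are conditionally independent with mean zero. Hence
$$\Lambda^2\lesssim\sup_u\sum_i\mathbb E_w\big[\operatorname{Var}(v_i)\,|\partial_iu|^2+\operatorname{Var}(\ell_i)\,|u|^2\big].$$
The entry $z_{Q,i}$ is nonzero with probability $2r_i$. So a function $\varphi$ of it has variance at most $2r_i\max_\pm|\varphi(\pm1)-\varphi(0)|^2$.

For $v_i$, and for $\ell_i$ when $c_i'\le3$, we bound this difference by (8). When $c_i'\ge4$, the difference for $\ell_i$ equals $\partial_y\log(1\pm m)$, which is at most $3c_i'y/r_i^2$ in size by (2). Therefore
$$\operatorname{Var}(v_i)\lesssim\frac{y^2}\tau,\qquad \operatorname{Var}(\ell_i)\lesssim\frac{y^2}\tau\Big(b(r_i)^2+\mathbf 1[c_i'\ge3]\,\frac{c_i'^2}{r_i^2}\Big). \tag{10}$$
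Without the flow, the last term would also be present for $c_i'=1,2$, where the next step does not apply.

**Step 5: a Hardy inequality.** Fix $z_{<Q}$ with $c':=c_i'\ge3$, and fix all rates except $r=r_i$. After summing over $z_Q$, the weight as a function of $r$ is proportional to
$$\omega(r)=r^{c'-3/2}\,L\,(1-2r)^{Q-1-c'}(1-4r)^2 .$$
By (2), $|\partial_r\log L|\le c'/(19r)$. Since $c'-\frac52-\frac{c'}{19}\ge\frac{c'}{10}$ for $c'\ge3$, we get
$$\partial_r\Big(\frac\omega r\Big)\ge\Big(\frac{c'}{10r}-b(r)\Big)\frac\omega r .$$
Multiply by $|u|^2$ and integrate by parts. The boundary term vanishes at $1/4$ and is nonpositive at $\tau$. With norms in $L^2(\omega)$, Cauchy–Schwarz gives
$$\tfrac{c'}{10}\|u/r\|_\omega^2\le\|u/r\|_\omega\big(\|bu\|_\omega+2\|\partial_ru\|_\omega\big).$$
Cancel one factor, square, and average over the fixed variables:
$$\big\|\mathbf 1[c_i'\ge3]\,c_i'u/r_i\big\|^2\lesssim\|b(r_i)u\|^2+\|\partial_iu\|^2 . \tag{11}$$

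**Step 6: conclusion.** Since $\|u\|_{y,r}\le1$ for every $r$, (5) gives $\|b(r_i)u\|^2\lesssim Q^2$. Combining this with (7), (10) and (11),
$$\Lambda^2\lesssim\frac{y^2}\tau\Big(nQ^2+\frac{Q^2}\tau\Big)\lesssim\frac{y^2Q^2}{\tau^2}.$$
Lemma 5.3 and (9) now give $|F'(y)|\lesssim Q^2y/\tau$. Hence $|F(y_0)-F(0)|\lesssim(Qy_0/\sqrt\tau)^2$.

By (6), $Qy_0/\sqrt\tau=\Omega(1)$. As $y_0/\sqrt\tau=100\epsilon/\sqrt n$, we conclude that $Q=\Omega(\sqrt n/\epsilon)$. ∎

## 6 Discussion

Up to logarithmic factors, product distributions are the hardest inputs for both uniformity and equivalence testing with quantum subcube queries. The function $B(n,\epsilon)$ also has the same form as the upper bound of [12] for uniformity testing on $n$ points without conditioning. So, in this sense, subcube conditioning makes a domain of size $2^n$ no harder than that bound allows for a domain of size $n$.

We have not settled the Known-distribution Test for non-product $D^*$. Its worst-case complexity lies between $\Omega(B(n,\epsilon))$ and $\tilde O(\sqrt n/\epsilon)$. These bounds agree up to logarithms when $\epsilon\le n^{-1/2}$, and leave a polynomial gap at fixed $\epsilon$.

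We also do not know whether the logarithmic factors in the upper bounds are necessary. The quantum subcube complexity of estimating the distance from uniformity is a further open question.

## Appendix A: Efficient testing of mean vectors

### A.1 Proof of Lemma 3.1

The proof combines the dyadic mean estimator of [19] with the cheap reflections used in quantum-walk search [4, 18].

Let $\phi=T^{-1/2}\sum_t|t\rangle|O_D(\rho,t)\rangle$. Preparing $\phi$ takes one query, and reflecting about it takes two.

We first show that a controlled reflection about $\phi^{\otimes k}$ can be implemented to error $\delta'$ with $O(\sqrt k\log(1/\delta'))$ queries. Decompose the $k$ registers into orthogonal subspaces indexed by $e\in\{0,1\}^k$, where $e_j$ records whether register $j$ is parallel or orthogonal to $\phi$. A phase query to $e_j$, with $j$ in superposition, costs one reflection about $\phi$ and leaves the registers unchanged. Compute the OR of $e$ by amplified Grover search, apply a phase, and uncompute. The error is at most $\delta'$ on each subspace. The subspaces are preserved, so the same bound holds on their sum.

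Now let $U$ be the average of $h$ over the $\binom k2$ pairs among $k$ samples. Only pairs that share a sample are correlated, so
$$\mathbb EU^2\le(\mathbb Eh)^2+\frac{4\zeta_1}k+\frac{4\zeta_2}{k^2}\le9\gamma^2k .$$
Put $\eta=1/(3\sqrt k)$ and $V=\eta U/\gamma$. Then $\mathbb EV^2\le1$, and it suffices to estimate $\mathbb EV$ to within $\eta$.

Let $J=\lceil\log_2(2/\eta)\rceil$. Discarding the event $|V|>2^J$ changes the mean by at most $\eta/2$. Split the remaining values by sign, and into the classes $|V|\le1$ (for $j=0$) and $2^{j-1}<|V|\le2^j$ (for $1\le j\le J$).

For each class, $p=\mathbb E[2^{-j}|V|\mathbf 1_{\rm class}]$ is at most $4^{1-j}$. It is the probability of a flag obtained from $\phi^{\otimes k}$ by a controlled rotation, which needs no queries. Fact 2.2 with $M=\lceil20(J+1)/\eta\rceil$ estimates $2^jp$ to within $4/M+2^j/M^2\le5/M$. The $2(J+1)$ errors sum to at most $\eta/2$.

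In total we use polylogarithmically many copies of $\phi^{\otimes k}$ and $\tilde O(\sqrt k)$ reflections about it. Taking $\delta'=\delta/\mathrm{poly}(k,\log(1/\delta))$ gives $\tilde O(k)$ queries. ∎

### A.2 Proof of Theorem 3.2

There are $O(J^2)$ calls, and we give each failure probability $O(\delta/J^2)$. Since $k\ge64$, Lemma 3.1 applies to the call $(h_j,\gamma/4,k)$ whenever
$$0\le\mathbb Eh_j\le2\gamma,\qquad \zeta_1\le\gamma^2k^2/16,\qquad \zeta_2\le\gamma^2k^3/16 . \tag{12}$$
We always have $\gamma\ge\eta^2$. By the choice of $k$, also $k^2\ge512J/\eta$ and $k^3\ge1024J/\eta^2$.

Write $\Phi=\|\Sigma\|_F^2$. We check (12) in two situations.

*For $h_0$.* Here $\zeta_2=\Phi$ and $\zeta_1=\mu^{\mathsf T}\Sigma\mu\le\sqrt\Phi\,\|\mu\|^2$. So (12) holds if $\|\mu\|^2\le2\gamma$ and $\Phi\le64J\eta^2$.

*For $h_j$ with $j\ge1$.* Put $p_j=\mathbb Eh_j$. For every $x$, Markov's inequality gives $\mathbb E_Yh_j(x,Y)\le4^j\xi(x)^{\mathsf T}\Sigma\,\xi(x)\le4^j\sqrt\Phi$. Thus $\zeta_2=p_j$ and $\zeta_1\le p_j4^j\sqrt\Phi$. So (12) holds if $p_j\le2\gamma$ and $4^j\sqrt\Phi\le16J\gamma/\eta$.

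**Case 1: $\|\mu\|\le\eta/2$ and $\Phi\le\eta^2$.** Then $\mathbb Eh_0\le\gamma_0/4$. For $j\ge1$ we have $p_j\le4^j\Phi\le\gamma_j/4$ and $4^j\sqrt\Phi\le\gamma_j/(4\eta)$. Every call satisfies (12), and every estimate is at most $\gamma/2$. The output is Equal.

**Case 2a: $\|\mu\|\ge\eta$ and $\Phi\le64J\eta^2$.** Some call with $h_0$ has $\gamma\le\|\mu\|^2\le2\gamma$. It satisfies (12) and returns at least $3\gamma/4$. The output is Far.

**Case 2b: $\Phi>64J\eta^2$.** As $|K|\le1$ and $2^{-J}\le\eta$,
$$\Phi=\mathbb EK^2\le\eta^2+\sum_{j=1}^J4^{1-j}p_j .$$
Hence some $j$ has $p_j\ge4^j\Phi/(8J)\ge\gamma_j$. Take the call with this $j$ and $\gamma\le p_j\le2\gamma$. Then
$$4^j\sqrt\Phi\le\frac{8Jp_j}{\sqrt\Phi}\le\frac{16J\gamma}\eta .$$
So this call satisfies (12) and returns at least $3\gamma/4$. The output is Far. ∎

## Appendix B: Proof of Lemma 5.1

Given a table $Z:[T]\to\{-1,0,1\}^n$, define two oracles. On input $(\rho,t)$, form the string $(\mathbf 1[Z(t)_i=\pm1])_i$, and overwrite it with $\rho$ on the fixed coordinates. If the frequencies in $Z$ are exactly a product distribution $\nu$, these are valid oracles for $\nu^\pm$. A query with address $t$ applies a unitary that depends on the table only through $Z(t)$.

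**Tables with independent entries.** Suppose first that the entries of $Z$ are independent samples from $\nu$. We simulate the tester exactly by a resampling algorithm that does not depend on $\nu$. The construction is a compressed oracle [25], in a form close to [22].

Put $\psi_\nu=\sum_x\sqrt{\nu(x)}\,|x\rangle$, and purify the table as $\psi_\nu^{\otimes T}$. Decompose its state according to the set $I\subseteq[T]$ of entries that are orthogonal to $\psi_\nu$. After $j$ queries, only sets with $|I|\le j$ occur.

Encode each component by storing $I$ in the workspace and the entries in $I$, in order, in the first $|I|$ of $Q$ cells. The other cells hold $\psi_\nu$. This encoding is an isometry. A query with address $t$ is simulated coherently as follows.

1. Replace $I$ by the pair $(I\setminus\{t\},e)$, where $e=\mathbf 1[t\in I]$. Permute the cells so that the entries in $I\setminus\{t\}$ come first, in order, and entry $t$ comes last. If $e=0$, an unused cell serves as entry $t$. One exists because $|I|<Q$.
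2. Now $e=1$ exactly when the last cell is orthogonal to $\psi_\nu$. Erase $e$ with one controlled reflection about $\psi_\nu$, conjugated by Hadamard gates.
3. Apply the query, controlled on the last cell.
4. Recompute $e$ with a second reflection, and reverse Step 1.

Write the joint state as $\sum_z\sqrt{\nu^{\otimes Q}(z)}\,|z\rangle\otimes g(z)$. Projecting the last cell onto $\psi_\nu$ acts on $g$ as $E$. So the simulation consists of operations (a)–(c), with $2Q$ reflections.

Only the initial cells and the reflections depend on $\nu$. A hybrid argument therefore gives, uniformly in $T$,
$$\big|\operatorname{acc}(\nu^{\otimes Q})-\operatorname{acc}(\nu'^{\otimes Q})\big|\lesssim Q\,\|\psi_\nu-\psi_{\nu'}\|\le Q\sqrt{|\nu-\nu'|}. \tag{13}$$

**Tables with exact frequencies.** We follow Proposition 3 of [6]. Fix a large even integer $M$, and take $T=M^n$.

Given $\nu$, round the probabilities of $\pm1$ in each coordinate down to multiples of $1/M$, and call the result $\nu'$. Then $|\nu-\nu'|\le4n/M$. Rounding preserves each of the equalities $\nu^+=\nu^-$ and $\nu^+=\mathcal A$. For large $M$, it turns a distance of at least $2\epsilon$ into a distance of at least $\epsilon$.

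Let $Z$ be a table whose frequencies are exactly $\nu'$. For every permutation $f$ of $[T]$, the table $Z\circ f$ gives valid oracles, so the tester is correct on it with probability at least $2/3$. For a uniformly random function $f$, the table $Z\circ f$ has independent entries with law $\nu'$.

Zhandry [24] proved that $O(Q)$ queries distinguish a random function on $[T]$ from a random permutation with advantage $O(Q^3/T)$. By this and (13), the resampling algorithm is correct on $\nu^{\otimes Q}$ with probability at least
$$\tfrac23-O(Q^3/T)-O\big(Q\sqrt{n/M}\big).$$
This exceeds $0.6$ for large $M$, simultaneously for all $\nu$ in the two cases of the lemma. ∎
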